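# DISCRETE PROJECTIVE SCALING TRAJECTORIES FOR DEGENERATE LINEAR PROGRAMS: LIMITS, DIRECTIONS OF APPROACH AND CYCLING

Claude

*Autonomous unpublished manuscript*

Monteiro described the limiting behavior of the continuous projective scaling trajectories for linear programs in Karmarkar's form with optimal value zero. We treat the iterates of Karmarkar's algorithm itself, also without nondegeneracy assumptions. Suppose that there are $n\ge7$ variables and that each step is a fixed fraction $\alpha<1$ of the inscribed radius. Then the iterates converge to a relative interior point of the optimal face, and the dual estimates converge to the center of the dual optimal face. The iterates approach their limit in the same direction as the continuous trajectories, with one exception. This property fails for some starting points precisely when exactly two variables vanish on the optimal face, the dual optimum is unique, and $\alpha>\alpha^*(n)=2\sqrt{2(n-1)(n-2)}/(3n-4)$. For $3\le n\le6$ the three properties are proved for $\alpha\le\alpha^*(n)$. We also show that moving a fixed fraction of the way to the boundary can produce cycling, however small the fraction is, and that exact line search can converge to a vertex of an optimal face of positive dimension.

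**1. Introduction.** The subject of this paper is the linear program

$$\text{(P)}\qquad \min\{c^Tw \mid Aw=0,\ e^Tw=1,\ w\ge0\},$$

in which $A$ is an $m\times n$ matrix of rank $m$ and $e=(1,\dots,1)^T$. We assume that (P) has a positive feasible point and that its optimal value is zero. Karmarkar's algorithm [6] sends the current point to the center of the simplex by a projective transformation, takes a step there, and transforms back. The length of the step is $\alpha$ times the radius of the inscribed ball, where $0<\alpha<1$. We call $\alpha$ the *radius* of the step.

Infinitesimal steps give the continuous trajectories studied by Bayer and Lagarias [2], Megiddo and Shub [8] and Shub [11]. Monteiro [9] established three properties of these curves for possibly degenerate problems.

(I) Each trajectory converges to a relative interior point of the optimal face, and every such point occurs.

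(II) The dual estimates of Todd and Burrell [12] converge to the center of the dual optimal face.

(III) Trajectories with the same limit have the same direction of approach.

We ask which of these properties survive for steps of finite length.

The asymptotics of Karmarkar's iterates were studied by Ašić, Kovačević-Vujčić and Radosavljević-Nikolić [1]. The sharpest results known to us come from affine scaling. Tsuchiya and Muramatsu [16] proved primal and dual convergence of that method for steps going at most two-thirds of the way to the boundary. This constant is sharp for the dual estimates (Hall and Vanderbei [5]) and for the direction of approach (Tsuchiya and Monteiro [15]).

The closest work is that of Muramatsu and Tsuchiya [10]. They analyzed a projective method whose steps obey the two-thirds restriction in the homogeneous problem obtained by deleting $e^Tw=1$. Karmarkar's steps obey this restriction when $\alpha\le1/2$, but for $\alpha$ near one they can go almost all the way to the boundary. Also close is the paper of Dikin and Roos [4], who treated affine scaling with unit ellipsoidal steps for homogeneous problems with $c>0$.

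We settle the question for all $\alpha<1$ when $n\ge7$. Properties (I) and (II) always hold. Property (III) holds except for one explicit class of problems, and for that class it holds if and only if

$$\alpha\le\alpha^*(n)\equiv\frac{2\sqrt{2(n-1)(n-2)}}{3n-4}.$$

This bound equals $4/5$ for $n=3$ and tends to $2\sqrt2/3$ as $n\to\infty$. The positive results allow variable radii, and Monteiro's formula for the limit is recovered as the radii tend to zero. For $3\le n\le6$ we prove (I)–(III) for radii up to $\alpha^*(n)$. This bound is again sharp for (III), but we do not decide (I) and (II) beyond it in these dimensions.

Two other familiar step rules behave differently. If each step goes a fixed fraction $\gamma$ of the way to the boundary of the transformed simplex, the method can cycle. This happens for *every* $\gamma\in(0,1)$, in a dimension depending on $\gamma$. With exact line search on Karmarkar's potential the iterates converge to an optimal solution, but (I) and (II) can both fail.

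We borrow three ideas: the finite length estimate of Tseng and Luo [13], the local potential function of Tsuchiya [14], and the use of symmetry to build bad orbits, as in Mascarenhas [7]. The new ingredients are Lemma 3.1 and the construction in §5.

In §2 we recall the continuous results and define the discrete trajectories. In §3 we estimate the effect of a single step. Steps inside the inscribed ball are treated in §4, and the other two rules in §5.

**2. Related results.** Products, quotients and powers of vectors are taken componentwise, and $\|\cdot\|$ is the Euclidean norm. Let $L=\ker A$ and $S_I=\{x\in L\mid x>0\}$. Let $W$, $W_I$ and $W_O$ be the sets of feasible, positive feasible and optimal points of (P).

ASSUMPTION 2.1. *We have $n\ge3$ and $W_I\ne\varnothing$. The optimal value of* (P) *is zero, and $W_O\ne W$.*

Thus $c^Tx>0$ on $S_I$. Let $N$ be the set of indices whose variables vanish on $W_O$, let $B$ be its complement, and put $\nu=|N|$. Both sets are nonempty.

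The optimal dual slacks are the vectors $z=c-A^Ty$ with $z_B=0$ and $z_N\ge0$. Their *center* $z^*=c-A^Ty^*$ maximizes $\sum_{i\in N}\ln z_i$, and $z_N^*>0$ by strict complementarity. Its optimality conditions say that $A_N(z_N^*)^{-1}\in\operatorname{range}A_B$. For $w^*\in\operatorname{ri}W_O$ we may therefore define $d=d(w^*)$ by

$$d_N=(\nu z_N^*)^{-1},\qquad d_B=\arg\min\{\|h/w_B^*\|\mid A_Bh=-A_Nd_N\}.\tag{2.1}$$

Then $d\in L$ and $c^Td=(z^*)^Td=1$.

For a positive vector $\sigma\in\mathbf R^B$, let $\hat x(\sigma)$ solve

$$\max\Big\{\sum_{i\in B}\ln x_i-\sigma^Tx_B\ \Big|\ x\in L,\ x_B>0,\ x_N=0\Big\},\tag{2.2}$$

and put $\hat w(\sigma)=\hat x(\sigma)/e^T\hat x(\sigma)$. The map $\hat w$ is smooth by the implicit function theorem.

For $x\in S_I$, let $z(x)=c-A^Ty(x)$ be the unique vector satisfying

$$z(x)-c\in L^\perp,\qquad x^2z(x)\in L.\tag{2.3}$$

It is unchanged when $x$ is multiplied by a positive scalar. The dual estimate of [12] consists of $y(x)$ and the lower bound $\min_iz_i(x)$ for the optimal value.

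PROPOSITION 2.1 (Monteiro [9, Theorems 3.3 and 4.1–4.3]). *The continuous trajectory through $w^0\in W_I$ converges to $w^*=\hat w((w^0_B)^{-1})$, and every point of $\operatorname{ri}W_O$ is such a limit. Along the trajectory $(y(w),z(w))\to(y^*,z^*)$. The direction of approach is $d-(e^Td)w^*$, where $d=d(w^*)$.*

We now describe finite steps. Put $R=\sqrt{n/(n-1)}$, the inradius of the simplex $\{v\ge0\mid e^Tv=n\}$. We shall use the elementary bound

$$|h_i|\le\sqrt{(l-1)/l}\,\|h\|\qquad(h\in\mathbf R^l,\ e^Th=0).\tag{2.4}$$

Let $u=u(x)=xz(x)/c^Tx$. This vector lies in the compact set

$$U=\{u\mid e^Tu=1,\ \|u\|\le1,\ \min_iu_i\le0\}.$$

Indeed, $z(x)^Tx=c^Tx$. The point $x(e-u/\|u\|)$ of $L$ is nonnegative and has cost $(1-\|u\|)c^Tx$, which must be nonnegative. Finally, $z(x)^T\bar w=0$ for $\bar w\in W_O$. By (2.4), $R/n\le\|u-e/n\|\le1/R$ on $U$.

A *projective scaling step* from $w\in W_I$ is

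$$w^+=\frac{wv}{w^Tv},\qquad v=e-s\,(u(w)-e/n)>0,\quad s>0.\tag{2.5}$$

Its radius is $\alpha=\|v-e\|/R$. A *discrete trajectory* is an infinite sequence $w^k$ generated by such steps.

The vector $v$ is a positive multiple of $e-\theta u$, where

$$\frac1\theta=\frac1n+\frac1s=\frac1n+\frac{\|u-e/n\|}{\alpha R}.\tag{2.6}$$

Hence $w^k=x^k/e^Tx^k$, where

$$x^0=w^0,\qquad x^{k+1}=x^k(e-\theta_ku^k),\qquad u^k=u(x^k).$$

This is the discrete form of the correspondence of [2]. We write $z^k=z(x^k)$. If $\alpha_k\le1$, the bounds above give

$$\alpha_k\le\theta_k\le n\alpha_k,\qquad \frac{c^Tx^{k+1}}{c^Tx^k}=1-\theta_k\|u^k\|^2\le1-\frac{\alpha_k}n.\tag{2.7}$$

The next result is essentially contained in [13].

PROPOSITION 2.2. *The vector $\delta(x)=x^2z(x)/\|xz(x)\|^2$ satisfies $\|\delta(x)\|\le C$ on $S_I$, for a constant $C=C(A,c)$. For arbitrary steps, $x^k$ converges to a point $x^*$, and*

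$$x^k-x^{k+1}=(c^Tx^k-c^Tx^{k+1})\,\delta(x^k),\qquad \sum_{l\ge k}\|x^l-x^{l+1}\|\le C\,c^Tx^k.\tag{2.8}$$

*If $\liminf c^Tw^k=0$, then $w^k$ converges to an optimal solution.*

PROOF. The vector $\delta=\delta(x)$ lies in the polyhedron

$$\{h\in L\mid c^Th=1,\ h_i\delta_i\ge0\text{ for all }i,\ h_i=0\text{ if }\delta_i=0\}.$$

A nonzero recession direction $h$ would satisfy $0=c^Th=z(x)^Th>0$, so the polyhedron is bounded. There are only finitely many sign patterns, which gives $C$.

Since $x^k-x^{k+1}$ is a positive multiple of $\delta(x^k)$, (2.8) follows. If $x^*=0$, then $\|x^k\|\le Cc^Tx^k$, and $c^Tw^k$ is bounded away from zero. Otherwise $w^k\to x^*/e^Tx^*$. □

**3. The effect of a single step.** For $r\in\mathbf R^n$ with $e^Tr>0$, define the *aperture*

$$a(r)=\frac1R\Big\|\frac{nr}{e^Tr}-e\Big\|,\qquad\text{so that}\qquad a(r)^2=(n-1)\Big(\frac{n\|r\|^2}{(e^Tr)^2}-1\Big).$$

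By (2.4), $a(r)<1$ implies $r>0$. The derivative of $a(r)^2$ with respect to $r_i$ has the sign of $r_i-\|r\|^2/e^Tr$.

LEMMA 3.1. *Let $n=j+1+b$ with $j\ge0$ and $b\ge1$, and let $t>1$. Suppose that $r=(r_0,\dots,r_j,t,\dots,t)\in\mathbf R^n$ is positive, that $a(r)<1$, that $r_0,\dots,r_j$ are not all equal to one, and that*

$$\sum_{i=0}^j(r_i-1)(t-r_i)\ge0.\tag{3.1}$$

*Put $P=r_0\cdots r_j$. Then:*

(a) *$P>1$ if $j=0$ or $a(r)\le\alpha^*(n)$;*

(b) *$P>1$ if $n\ge7$ and $j\ge2$;*

(c) *$tP>1$ if $j=1$.*

PROOF. By (3.1), $(t-1)\sum(r_i-1)\ge\sum(r_i-1)^2>0$. Thus the mean of $r_0,\dots,r_j$ exceeds one, which settles $j=0$. From now on suppose that $j\ge1$ and $P\le1$.

We begin with a reduction familiar from the analysis of Karmarkar's potential (see [3]). Choose $p<q$ so that $(p,q,\dots,q)\in\mathbf R^{j+1}$ has the same sum and norm as $(r_0,\dots,r_j)$. This replacement preserves (3.1) and the aperture, so $p>0$. By (2.4), every $r_i\ge p$.

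The quadratic that interpolates $\ln$ at $p$, and to first order at $q$, lies below $\ln$ on $[p,\infty)$, because $\ln'''>0$. Summing over the $r_i$ gives $pq^j\le P\le1$. Hence $p<1<q$, and (3.1) becomes

$$j(q-1)(t-q)\ge(1-p)(t-p).\tag{3.2}$$

In particular $g\equiv t-q>0$. The condition $a(r)<1$ says that $(e^Tr)^2>(n-1)\|r\|^2$, that is,

$$bjg^2<2bpg+2(b+j)pq-(b+j-1)p^2.\tag{3.3}$$

(a) The function $(\tau-1)/(\sqrt\tau\ln\tau)$ increases with $|\ln\tau|$, and $|\ln p|\ge j\ln q\ge\ln q$. So (3.2) gives

$$\frac{t-p}{t-q}\le\frac{(q-1)/\ln q}{(p-1)/\ln p}\le\sqrt{q/p},\qquad\text{whence}\qquad t\ge p+q+\sqrt{pq}.$$

Lowering $t$ to $p+q+\sqrt{pq}$ does not increase the aperture. It suffices to show that the resulting aperture exceeds $\alpha^*(n)$.

Fix $n,p,q,t$ and let $j$ vary. Both $\|r\|^2$ and $e^Tr$ are affine in $j$, so $\|r\|^2-\mu(e^Tr)^2$ is concave in $j$ for every $\mu>0$. We therefore need only check $j=1$ and $j=n-2$.

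For $j=1$, put $\tau=(p+q)/t\in(2/3,1)$. Then

$$\frac{\|r\|^2}{(e^Tr)^2}=\frac{b-2+4\tau-\tau^2}{(b+\tau)^2}.$$

The derivative of this expression is $2(b+2)(1-\tau)/(b+\tau)^3>0$. The value $\tau=2/3$ corresponds to $(1,1,3,\dots,3)$, whose aperture is $\alpha^*(n)$.

For $j=n-2\ge2$, put $\epsilon=\sqrt{p/q}\in(0,1)$. We must show that

$$(3j+2)^2(1+\epsilon)^2\big(1+j\epsilon^2+j(1-\epsilon)^2\big)-8j(j+1+\epsilon+2\epsilon^2)^2>0.$$

The left side equals $c_3j^3+c_2j^2+c_1j+4(1+\epsilon)^2$, where

$$\begin{aligned}c_3&=1-9\epsilon^2+18\epsilon^3+18\epsilon^4,\\ c_2&=5+2\epsilon-35\epsilon^2+24\epsilon^3+24\epsilon^4,\\ c_1&=8+8\epsilon-32\epsilon^2-24\epsilon^3-24\epsilon^4.\end{aligned}$$

Here $c_3\ge1-9\epsilon^2+18\epsilon^3\ge2/3$. The inequalities $\epsilon^3\ge\epsilon^2-\epsilon/4$ and $\epsilon^4\ge\epsilon^2/2-1/16$ give $c_2\ge7/2-4\epsilon+\epsilon^2>0$. Therefore

$$c_3j^2+c_2j+c_1\ge4c_3+2c_2+c_1=4c_2+2(1+\epsilon)^2>0.$$

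(b) By (3.2),

$$g\ge G(p)\equiv\frac{(1-p)(q-p)}{j(q-1)-(1-p)},$$

where the denominator is positive. Since $G$ decreases on $[p,1]$, we have $g\ge G(q^{-j})$.

If $j=2$, then $b\ge4$, and (3.3) gives $(2g-p)^2<4(1+2/b)pq\le6pq$. But $G(q^{-2})=(q+2)/(2q+1)+q^{-2}$, so

$$2g-p\ge1+\frac3{2q+1}+\frac1{q^2}\ge1+\frac3{2q}\ge\sqrt{6/q}\ge\sqrt{6pq},$$

a contradiction.

Now let $j\ge3$. Inserting $2bpg-(b+j-1)p^2\le b^2g^2/(b+j-1)$ into (3.3) yields

$$g^2<2pq\Big(\frac1b+\frac1{j-1}\Big).\tag{3.4}$$

Write $q=e^{2\tau}$. Then

$$\frac g{\sqrt{pq}}\ge\frac{G(q^{-j})}{\sqrt{q^{1-j}}}=\frac{2\sinh(j\tau)/\sinh\tau}{j+(j+1)\coth((j+1)\tau)-\coth\tau}\ge2\,\frac{1+(j^2-1)\tau^2/6}{1+(j+2)\tau/3}.\tag{3.5}$$

For the numerator we used $\sinh(j\tau)/\sinh\tau=\sum_{i=0}^{j-1}\cosh((j-1-2i)\tau)$. For the denominator, the partial fraction expansion of $\coth$ gives

$$(j+1)\coth((j+1)\tau)-\coth\tau\le\sum_{l\ge1}\frac{2j(j+2)\tau}{l^2\pi^2}=\frac{j(j+2)\tau}3.$$

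With $\eta=(j+2)\tau/3$, the last member of (3.5) is $2(1+K_j\eta^2)/(1+\eta)$, where $K_j=3(j^2-1)/(2(j+2)^2)$ increases with $j$. It is at least $2\mu$ whenever $\mu^2\le4K_j(1-\mu)$. Since $K_3=12/25$ and $K_6=105/128$, we may take $\mu=0.71$ for $j\ge3$ and $\mu=0.8$ for $j\ge6$. For $j=5$, one more term of the numerator gives $\mu=0.792$, since

$$1+4\tau^2+4\tau^4\ge0.99+4.4\tau^2\ge0.792\,(1+7\tau/3).$$

Thus $g^2>2pq$ for $j\ge3$, and $g^2>\frac52pq$ for $j\ge5$. The first bound contradicts (3.4) if $b\ge2$. The second does so if $b=1$, because then $j=n-2\ge5$.

(c) Here $P=pq$. Put $S=p+q>2$. Relations (3.2) and (3.3) give

$$1+\frac{2(1-P)}{S-2}\le t-S<2\sqrt P.$$

Hence $t>3$ and $P>1/4$. If $tP\le1$, then $P<1/3$ and $t<4$, so $S<3$. The left member then exceeds $7/3$, which is impossible. □

For $u\in U$ and $0\le\alpha<1$, let $v$ be given by (2.5) with radius $\alpha$, and put $r=v/u^Tv$. The step multiplies $x/c^Tx$ by $r$. For a nonempty index set $J$, define

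$$f_J(u,\alpha)=\frac1\alpha\sum_{i\in J}\ln r_i,\qquad U_J=\{u\in U\mid u_i=0\text{ for }i\notin J\}.$$

We have $v_i\ge1-\alpha$ and $u^Tv\ge1-\alpha$. Hence $f_J$ extends analytically across $\alpha=0$ and is Lipschitz on $U\times[0,\bar\alpha]$ for each $\bar\alpha<1$. Let $u^J$ be the vector equal to $1/|J|$ on $J$ and zero elsewhere.

PROPOSITION 3.1. *Let $u\in U_J$ and $0\le\alpha<1$, with $\alpha\le\alpha^*(n)$ if $n\le6$.*

(a) *If $u_l\le0$ for some $l\in J$, then $f_J(u,\alpha)>0$.*

(b) *Suppose that $|J|<n$, and that $|J|\ne2$ or $\alpha\le\alpha^*(n)$. Then $f_J(u,\alpha)\ge0$, with equality only for $u=u^J$.*

PROOF. Both statements hold at $\alpha=0$, since $f_J(u,0)=R(|J|\,\|u\|^2-1)/\|u-e/n\|$.

Let $\alpha>0$ and put $t=(1+s/n)/u^Tv>1$. Then $a(r)=\alpha$, and $te-r$ is a positive multiple of $u$. Since $u^Tr=u^Te=1$,

$$\sum_i(r_i-1)(t-r_i)=0,\qquad\sum_ir_i(t-r_i)>0,\qquad r_i=t\quad(i\notin J).$$

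Moreover, $r_J=e$ exactly when $u=u^J$. So (b) follows from Lemma 3.1.

In case (a) we have $r_l\ge t$. Decrease $r_l$ to $t$. The second sum stays positive, so $r_l\ge t>\|r\|^2/e^Tr$ throughout, and the aperture does not increase. The entries indexed by $J\setminus\{l\}$ satisfy (3.1). Either they all equal one, or Lemma 3.1 applies. In both cases $t\prod_{i\in J\setminus\{l\}}r_i>1$. □

**4. The behavior of the discrete trajectories (steps in the inscribed ball).** Theorems 4.1–4.3 are proved under the following condition on the radii.

ASSUMPTION 4.1. *We have $\sum_k\alpha_k=\infty$ and $\bar\alpha\equiv\sup_k\alpha_k<1$. If $n\le6$, then also $\bar\alpha\le\alpha^*(n)$.*

THEOREM 4.1. *Under Assumptions* 2.1 *and* 4.1, *the sequence $w^k$ converges to the point*

$$w^*=\hat w\big((w_B^0)^{-1}+\varepsilon\big)\in\operatorname{ri}W_O,\qquad\varepsilon=\sum_k\frac{(\theta_ku_B^k)^2}{x_B^{k+1}}.$$

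*For fixed $A$, $c$ and $w^0$, the distance from $w^*$ to the limit of the continuous trajectory is $O(\bar\alpha)$ as $\bar\alpha\to0$. For a fixed sequence of radii, every point of $\operatorname{ri}W_O$ is the limit for some $w^0$.*

PROOF. By (2.7) and Proposition 2.2, $x^k\to x^*$ with $c^Tx^*=0$. Let $J\supseteq N$ be the zero set of $x^*$, and let $I$ be its complement, possibly empty. By (2.8), the numbers

$$\Pi_k=\sum_{i\in J}\ln\frac{x_i^k}{c^Tx^k}$$

are bounded above. They satisfy

$$\Pi_{k+1}-\Pi_k=\alpha_kf_J(u^k,\alpha_k).\tag{4.1}$$

The bound on $\delta$ gives $\|x^ku^k\|\le Cc^Tx^k$. Together with (2.7) and (2.8), this yields

$$u_I^k\to0,\qquad z_I^k\to0,\qquad\sum_k\alpha_k\|u_I^k\|<\infty.\tag{4.2}$$

Fix $\bar x\in L$ with $\bar x_B\ge e$ and $\bar x_N=0$. Then $\sum_i\bar x_iu_i^k/x_i^k=0$ for all $k$. Suppose that $J\ne N$. The terms with $i\in I$ tend to zero, while $\sum_{i\in J}\bar x_i/x_i^k\to\infty$. Hence every cluster point of $u^k$ lies in $U_J$ and has a nonpositive entry in $J$.

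By Proposition 3.1(a) and compactness, $\liminf f_J(u^k,\alpha_k)>0$. Then (4.1) gives $\Pi_k\to\infty$, a contradiction. Thus $J=N$, and $w^k\to x^*/e^Tx^*\in\operatorname{ri}W_O$.

Next, we have the identity

$$\frac1{x^{k+1}}=\frac1{x^k}+\frac{\theta_kz^k}{c^Tx^k}+\frac{(\theta_ku^k)^2}{x^{k+1}},\tag{4.3}$$

and $z_B^k=(z^k-z^*)_B\in\operatorname{range}A_B^T$. Summing gives $(x_B^*)^{-1}-(w_B^0)^{-1}-\varepsilon\in\operatorname{range}A_B^T$. This is the optimality condition for (2.2), and it proves the formula for $w^*$.

Put $H_k=\bar x^T(x^k)^{-1}$. The quantity $\|\theta_ku_B^k\|_\infty$ is at most $n\bar\alpha$, and also at most $H_k\|x^k-x^{k+1}\|$. So (4.3) gives

$$0\le H_{k+1}-H_k\le n\bar\alpha\,H_kH_{k+1}\|x^k-x^{k+1}\|.$$

Therefore $1/H_0-1/H_\infty\le n\bar\alpha\,Cc^Tw^0$, where $H_\infty=\lim H_k$. It follows that $\|\varepsilon\|\le\bar x_B^T\varepsilon=H_\infty-H_0=O(\bar\alpha)$. This proves the second assertion.

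Finally, fix the radii and let $\Lambda(x)$ be the limit of $x^k$ when $x^0=x\in S_I$. By (2.7) and (2.8), the convergence is locally uniform. Hence $\Lambda$ is continuous, and $\|\Lambda(x)-x\|\le Cc^Tx$.

Given $\bar w\in\operatorname{ri}W_O$, choose $x'\in S_I$ and a small closed ball about $\bar w$ in the space $\{x\in L\mid x_N=0\}$. For small $\eta>0$, the map $x\mapsto\bar w+x-\Lambda(x+\eta x')$ sends this ball into itself. At a fixed point, which exists by Brouwer's theorem, $\Lambda(x+\eta x')=\bar w$. □

Call (P) *exceptional* if $\nu=2$ and its dual has a unique optimal solution. The next two theorems are proved together.

THEOREM 4.2. *Under Assumptions* 2.1 *and* 4.1, *we have $(y(w^k),z(w^k))\to(y^*,z^*)$. In particular, the lower bounds $\min_iz_i(w^k)$ tend to zero.*

THEOREM 4.3. *Under the same assumptions, suppose that* (P) *is not exceptional or that $\bar\alpha\le\alpha^*(n)$. Then, with $d=d(w^*)$ as in* (2.1),

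$$\lim_{k\to\infty}\frac{w^k-w^*}{c^Tw^k}=d-(e^Td)w^*.$$

PROOF. Put $\pi^k=\nu z_N^*x_N^k/c^Tx^k$, so that $\pi^k>0$ and $e^T\pi^k=\nu$. We first show that $\pi^k\to e$ under the hypothesis of Theorem 4.3.

Suppose that $\nu\ne2$ or $\bar\alpha\le\alpha^*(n)$. The set $U_N$ is the ball of radius $\sqrt{1-1/\nu}$ about $u^N$ in the affine space $\{u\mid u_B=0,\ e^Tu=1\}$. Since $\|u^k\|\le1$, the point $\hat u^k\in U_N$ nearest to $u^k$ satisfies $\|u^k-\hat u^k\|=O(\|u_B^k\|)$.

By (4.1), (4.2) and the Lipschitz property, $\Pi_{k+1}-\Pi_k$ differs from $\alpha_kf_N(\hat u^k,\alpha_k)$ by an absolutely summable sequence. The latter terms are nonnegative by Proposition 3.1(b), and $\Pi_k$ is bounded above. Hence $\Pi_k$ converges and $\sum\alpha_kf_N(\hat u^k,\alpha_k)<\infty$. Since $\sum\alpha_k=\infty$, a subsequence of $u^k$ tends to $u^N$.

The identity $(z^k)^Td=1$ and (4.2) give $\sum_{i\in N}u_i^k/\pi_i^k\to1$. Along the subsequence we therefore have $\sum_i(\pi_i^k+1/\pi_i^k-2)\to0$, that is, $\pi^k\to e$. Now $\Pi_k-\sum_i\ln\pi_i^k$ is constant and $\Pi_k$ converges. It follows that $\sum_i(\pi_i^k-1-\ln\pi_i^k)\to0$ along the whole sequence, and so $\pi^k\to e$.

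Suppose instead that $\nu=2$ and that there are two distinct optimal dual slacks $z,z'$. Both $x_N^k/c^Tx^k$ and $d_N$ solve the equations $z_N^Th=(z_N')^Th=1$, which are independent. Hence $\pi^k=e$ for all $k$.

We now use $\pi^k\to e$. By (2.3), $xz(x)$ is the orthogonal projection of $xz^*$ onto $x^{-1}L$. Thus $\|u^k\|\le\|\pi^k\|/\nu\to\nu^{-1/2}$. Together with $u_B^k\to0$ and $e^Tu^k=1$, this forces $u^k\to u^N$. Consequently

$$z_N^k=\frac{\nu u_N^kz_N^*}{\pi^k}\to z_N^*,\qquad\delta_N(x^k)=\frac{\pi^ku_N^k}{\nu\|u^k\|^2z_N^*}\to d_N.$$

Every cluster point $h$ of the bounded sequence $\delta(x^k)$ satisfies

$$h\in L,\qquad h_N=d_N,\qquad (w_B^*)^{-2}h_B\in\operatorname{range}A_B^T.$$

These are the optimality conditions for (2.1), so $\delta(x^k)\to d$. Summing the identity in (2.8) gives $(x^k-x^*)/c^Tx^k\to d$. Theorem 4.3 now follows from

$$\frac{w^k-w^*}{c^Tw^k}=\frac{x^k-x^*-\big(e^T(x^k-x^*)\big)w^*}{c^Tx^k}.$$

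We have also shown that $z^k\to z^*$ when (P) is not exceptional. If (P) is exceptional, uniqueness of the dual optimum and $z_N^*>0$ imply that $h\mapsto h_B$ is injective on $L^\perp$. Then $z^k\to z^*$ follows directly from (4.2). In all cases $y(w^k)\to y^*$, because $A$ has full row rank. □

In particular, if the optimal solution is unique, all discrete trajectories covered by Theorem 4.3 share the direction of approach of the continuous ones. The extra hypothesis of that theorem cannot be weakened for any exceptional problem.

THEOREM 4.4. *Let* (P) *be exceptional and satisfy Assumption* 2.1, *and use a constant radius $\alpha\in(\alpha^*(n),1)$. For a nonempty relatively open set of starting points in $W_I$, the sequence $w^k$ converges to some $w^*\in\operatorname{ri}W_O$, but $(w^k-w^*)/\|w^k-w^*\|$ has no limit.*

PROOF. Let $N=\{1,2\}$ and write $\pi^k=(1+\kappa_k,1-\kappa_k)$. Take $w^0$ close to a fixed $\bar w\in\operatorname{ri}W_O$. By (2.7) and (2.8), all $x^k$ stay close to $\bar w$, and $w^k$ converges to a point of $\operatorname{ri}W_O$.

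As $w^0\to\bar w$, the vectors $u_B^k$ and $z_B^k$ tend to zero uniformly in $k$. By the injectivity just noted, so does $z^k-z^*$. Thus $u_N^k-\pi^k/2$ is uniformly small. By (2.6), so is $\kappa_{k+1}+\varphi(\kappa_k)$, where

$$\varphi(\kappa)=\kappa\,\frac{1-\lambda(\kappa)}{\lambda(\kappa)-(1+\kappa^2)/2},\qquad\lambda(\kappa)=\frac1n+\frac1{\alpha R}\sqrt{\frac{1+\kappa^2}2-\frac1n}.$$

The inequalities $\alpha^*(n)<\alpha<1$ say that $\lambda(0)<3/4$ and $\lambda(1)>1$. Hence $\lambda(\bar\kappa)=(3+\bar\kappa^2)/4$ for some $\bar\kappa\in(0,1)$. At this point,

$$\varphi(\bar\kappa)=\bar\kappa,\qquad\varphi'(\bar\kappa)=1+\bar\kappa\,\frac{\bar\kappa-2\lambda'(\bar\kappa)}{1-\lambda(\bar\kappa)}=1-\frac{2\bar\kappa^2}{1+\bar\kappa^2-2/n}\in(-1,1).$$

So the odd function $\varphi$ maps some compact interval $K\subset(0,1)$ into its interior. If $w^0$ is close enough to $\bar w$ and $\kappa_0\in\operatorname{int}K$, then $(-1)^k\kappa_k\in K$ for all $k$. Such starting points exist. Indeed, no nonzero vector of $L^\perp$ is supported on $N$, so $x\mapsto x_N$ maps $L$ onto $\mathbf R^2$.

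For these starting points $w_N^k/\|w_N^k\|$ has no limit. By (2.8), $\|w^k-w^*\|=O(c^Tw^k)=O(\|w_N^k\|)$, and the assertion follows. □

Exceptional problems exist for every $n\ge3$. An example is the minimization of $w_1+w_2$ over the simplex subject to $w_3=\dots=w_n$.

**5. The behavior of the discrete trajectories (other step rules).** The step (2.5) goes the fraction $1-\min_iv_i$ of the way from $e$ to the boundary of the transformed simplex. The *fixed fraction rule* sets this number equal to a constant $\gamma$. *Exact line search* instead chooses $s$ to minimize the potential $n\ln c^Tw^+-\sum_i\ln w_i^+$.

Line search lowers the potential at least as much as a step of radius $1/2$. By Proposition 3.1(a) with $J=\{1,\dots,n\}$, this decrease is bounded away from zero. Hence $c^Tw^k\to0$ along any infinite line search trajectory, and Proposition 2.2 shows that it converges to an optimal solution.

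THEOREM 5.1. *For every $\gamma\in(0,1)$ there is a problem satisfying Assumption* 2.1 *on which the fixed fraction rule has a periodic trajectory in $W_I$. The objective function is a positive constant along this trajectory.*

THEOREM 5.2. *There is a problem satisfying Assumption* 2.1, *with $\dim W_O\ge1$, on which an exact line search trajectory converges to a vertex of $W_O$. The lower bound $\min_iz_i(w^k)$ is a negative constant along this trajectory.*

We first prescribe a periodic orbit and then build a problem around it. Fix $0<\eta_0\le1/4$ and define $\beta\in(1/4,1/3)$ by $1-3\beta=\eta_0^2/2$. For an even integer $T$, a *profile* is a positive function $g$ on $\mathbf Z/T\mathbf Z$. Define

$$\zeta_g(t)=\frac1{g(t)}-\beta\,\frac{g(t+1)}{g(t)^2},\qquad D_g(l)=\sum_t\zeta_g(t)\big(g(t+l)-g(t)\big)\quad(1\le l<T).$$

Let $\mathcal G=\{g\mid\|g-1\|_\infty<\eta_0\}$, and note that $\zeta_g>0$ for $g\in\mathcal G$.

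Write $\chi(t)=(-1)^t$ and $g_\eta=1+\eta\chi$. The function $\zeta_{g_\eta}$ is a constant plus

$$\frac{\eta\big[(1+\beta)\eta^2-(1-3\beta)\big]}{(1-\eta^2)^2}\,\chi.\tag{5.1}$$

Thus $D_g=0$ for $g=1$ and for $g=g_{\eta_*}$, where $\eta_*=\sqrt{(1-3\beta)/(1+\beta)}<\eta_0$.

LEMMA 5.1. *For all sufficiently large even $T$, the convex cone generated by $\{D_g\mid g\in\mathcal G\}$ is $\mathbf R^{T-1}$.*

PROOF. Otherwise there is a nonzero real operator $(Eg)(t)=\sum_la_l(g(t+l)-g(t))$ such that

$$\Phi(g)\equiv\zeta_g^TEg\ge0\qquad(g\in\mathcal G).$$

For $\omega\in(2\pi/T)\mathbf Z$, the function $\chi_\omega(t)=\exp(\mathrm i\omega t)$ is an eigenvector of $E$. Denote its eigenvalue by $\hat a(\omega)$, and note that $\hat a(0)=0$.

Any $g\in\mathcal G$ with $Eg=0$ minimizes $\Phi$. The first and second order conditions at such a point are

$$E^T\zeta_g=0,\qquad(M_gh)^TEh\le0\quad\text{for all real }h.\tag{5.2}$$

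Here $M_g$ is minus the derivative of $g\mapsto\zeta_g$, namely

$$(M_gh)(t)=\frac{\big(g(t)-2\beta g(t+1)\big)h(t)+\beta g(t)h(t+1)}{g(t)^3}.$$

The coefficient in (5.1) changes sign on $(0,\eta_0)$. Since $\Phi(g_\eta)\ge0$, we must have $\hat a(\pi)=0$. Hence (5.2) holds at $g_\eta$ for all $|\eta|<\eta_0$.

Take $\omega=2\pi/T$. The operator $(1-\eta^2)^3M_{g_\eta}$ preserves the span of the orthogonal pair $\chi_\omega,\chi\chi_\omega$. Its $2\times2$ matrix $M(\eta,\omega)$ in this basis depends on $T$ only through $\omega$, and is continuous in $\omega$. Applying (5.2) to real and imaginary parts shows that

$$\Delta^*M(\eta,\omega)+M(\eta,\omega)^*\Delta\preceq0\qquad(|\eta|<\eta_0),\tag{5.3}$$

where $\Delta=\operatorname{diag}(\hat a(\omega),\hat a(\omega+\pi))$.

We claim that, for small $\omega$, (5.3) has no nonzero diagonal solution. If this were false, normalizing and passing to a limit would give a solution $\operatorname{diag}(\Delta_1,\Delta_2)\ne0$ at $\omega=0$. There $M$ is real, and

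$$\begin{aligned}M_{12}&=\eta\big[10\beta-2+(2+6\beta)\eta^2\big],\\ M_{21}&=\eta\big[(2+10\beta)\eta^2-2(1-3\beta)\big],\\ M_{22}&=1-3\beta-12\beta\eta^2-(1+\beta)\eta^4.\end{aligned}$$

Since $M_{22}$ changes sign on $(0,\eta_0)$, we get $\operatorname{Re}\Delta_2=0$. The $(2,2)$ entry in (5.3) then vanishes for every $\eta$. By semidefiniteness, so does the off-diagonal entry $\overline{\Delta}_1M_{12}+\Delta_2M_{21}$. On $(0,\eta_0)$, however, $M_{12}$ is positive and $M_{21}$ changes sign. Thus $\Delta_1=\Delta_2=0$, which proves the claim.

For large $T$ we therefore have $\hat a(\pm\omega)=0$. By (5.2), $E^T\zeta_g=0$ for $g(t)=1+\eta_1\cos\omega t+\eta_2\sin\omega t$ and all small real $\eta_1,\eta_2$. By analyticity this identity persists for small complex $\eta_1,\eta_2$, and in particular for $g=1+\eta\chi_\omega$. For this $g$,

$$\zeta_g=\sum_{l\ge0}(-\eta)^l\big[1-\beta(l+1)+\beta l\exp(\mathrm i\omega)\big]\chi_{l\omega}.$$

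None of the brackets vanishes, since $\beta\ne1$ and $\sin\omega\ne0$. Comparing powers of $\eta$ gives $E^T\chi_{l\omega}=0$ for all $l$. Hence $E=0$, a contradiction. □

The next lemma replaces real weights by integer multiplicities.

LEMMA 5.2. *Let $T$ be as in Lemma* 5.1 *and let $\bar g$ be a profile. Let $\Psi$ be a smooth real function of profiles with $\Psi(1)<0<\Psi(g_{\eta_*})$. There is a finite list $g^1,\dots,g^K$, consisting of copies of $\bar g$ and members of $\mathcal G$, with at least one of each, such that*

$$\sum_pD_{g^p}=0,\qquad\sum_p\Psi(g^p)=0.$$

PROOF. Put $F(g)=(D_g,\Psi(g))$. Since $D_1=D_{g_{\eta_*}}=0$, Lemma 5.1 shows that $F(\mathcal G)$ generates $\mathbf R^T$ as a convex cone. In particular, no nonzero linear functional is constant on $F(\mathcal G)$.

As $\mathcal G$ is connected, the ranges of the derivatives of $F$ at finitely many points span $\mathbf R^T$. By the implicit function theorem, some finite sum $F(\mathcal G)+\dots+F(\mathcal G)$ contains a nonempty open set $O$.

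Nonnegative rational combinations of $F(\mathcal G)$ are dense in $\mathbf R^T$, so one of them lies in $-F(\bar g)-O$. Clearing denominators gives the list. □

We also need one special profile. Given $\lambda\in(0,1)$, consider

$$g(t)=\min\{1,\mu\lambda^t\}\quad(0\le t<T),\qquad1\le\mu\le\lambda^{2-T}.$$

The smallest ratio $g(t+1)/g(t)$ equals $\lambda$. At $\mu=1$, the sum $\sum_t\zeta_g(t)$ is at most $T\lambda^{1-T}-\beta\lambda^{2-2T}$. At $\mu=\lambda^{2-T}$, it is at least $(T-1)(1-\beta)-\beta\lambda^{-2}$. For large $T$ the first bound is negative and the second is positive. Hence there is a profile $\bar g$ with

$$\min_t\frac{\bar g(t+1)}{\bar g(t)}=\lambda,\qquad\sum_t\zeta_{\bar g}(t)=0,\qquad\zeta_{\bar g}\ne0.\tag{5.4}$$

Take a list from Lemma 5.2 with $g^1=\bar g$. Introduce $KT$ variables, indexed by pairs $(p,t)$, and set

$$\tilde x^k_{p,t}=g^p(t+k),\qquad\tilde z^k_{p,t}=\zeta_{g^p}(t+k),\qquad c=\frac1T\sum_{k=0}^{T-1}\tilde z^k.$$

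Let $\bar x$ be the indicator vector of the block $p=1$. Let $L$ be the span of $\bar x,\tilde x^0,\dots,\tilde x^{T-1}$, and let $A$ be a matrix of full row rank with kernel $L$. We have $c\ge0$, $c\ne0$ and $c^T\bar x=0$, so Assumption 2.1 holds.

The equation $\sum_pD_{g^p}=0$ says that $(\tilde z^k)^T\tilde x^l$ is independent of $k$ and $l$. Also $(\tilde z^k)^T\bar x=0$ by (5.4). Therefore

$$\tilde z^k-c\in L^\perp,\qquad(\tilde x^k)^2\tilde z^k=\tilde x^k-\beta\tilde x^{k+1}\in L.$$

By (2.3), $z(\tilde x^k)=\tilde z^k$. The step with $\theta=c^T\tilde x^k$ thus gives

$$\tilde x^k\big(e-\theta u(\tilde x^k)\big)=\beta\tilde x^{k+1}.\tag{5.5}$$

It remains to choose $\Psi$ so that the given rule selects this step. Put $\mu_*=(1+\eta_*^2)/(1-\eta_*^2)>1$. For $g=g_{\eta_*}$, this number is the mean of $g(t+1)/g(t)$ and also the mean of $g(t)/g(t+1)$.

PROOF OF THEOREM 5.1. Choose $\eta_0$ with $(1-\eta_0)/(1+\eta_0)>1-\gamma$. Then choose $\lambda$ with

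$$1-\gamma<\lambda<\min\Big\{\frac{1-\eta_0}{1+\eta_0},\ (1-\gamma)\mu_*\Big\},$$

and take $T$ large. Carry out the construction with

$$\Psi(g)=\sum_t\Big(\frac{g(t+1)}{g(t)}-\frac\lambda{1-\gamma}\Big),$$

which has the signs required in Lemma 5.2.

The entries of $\tilde x^{k+1}/\tilde x^k$ have minimum $\lambda$ and mean $\lambda/(1-\gamma)$. The vector $v$ of the step (5.5) is this vector divided by its mean, so $\min_iv_i=1-\gamma$. Hence $w^k=\tilde x^k/e^T\tilde x^k$ is a periodic trajectory of the fixed fraction rule. Both $c^T\tilde x^k$ and $e^T\tilde x^k$ are positive constants. □

PROOF OF THEOREM 5.2. Take $\eta_0=1/4$, $\lambda=1/2$ and $T$ large. Choose a rational $\epsilon>0$ with $1+\epsilon(1-\beta)<\mu_*$, and use

$$\Psi(g)=\sum_t\Big(\frac{g(t)}{g(t+1)}-1-\epsilon(1-\beta)\Big).$$

By repeating the list, we may assume that $b=\epsilon KT$ is an integer. Append $b$ variables of zero cost, constrained to be equal to one another.

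The points $x^k=(\beta^k\tilde x^k,e)$ satisfy $z(x^k)=(\tilde z^k,0)$ by (2.3). By (5.5), their normalizations form a discrete trajectory of the enlarged problem.

Put $r=x^{k+1}/(\beta x^k)=(\tilde x^{k+1}/\tilde x^k,\,e/\beta)$. When rescaled to have cost $c^Tx^k$, the candidates in the line search are the positive vectors $x^k(e+\tau(r-e))$ with $\tau>0$. The potential is invariant under rescaling. On these points it equals a constant plus

$$-\sum_i\ln\big(1+\tau(r_i-1)\big).$$

This function of $\tau$ is strictly convex, and its derivative at $\tau=1$ is

$$\sum_i\Big(\frac1{r_i}-1\Big)=\epsilon KT(1-\beta)-b(1-\beta)=0.$$

So exact line search selects $x^{k+1}$.

The normalized iterates converge to the vertex $(0,e/b)$, and $(\bar x/T,0)$ is another optimal solution. Finally, $\min_iz_i(x^k)=\min_t\zeta_{\bar g}(t)$, which is negative by (5.4). □

OBSERVATION 5.1. The dimension in Theorem 5.1 must grow as $\gamma\to0$. A step of fraction $\gamma$ has radius between $\gamma$ and $(n-1)\gamma$, so Theorems 4.1–4.3 apply whenever $(n-1)\gamma\le\alpha^*(n)$. There is no conflict with [10], where the fraction is measured in the homogeneous problem and not in the transformed simplex.

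**References**

[1] Ašić, M. D., Kovačević-Vujčić, V. V. and Radosavljević-Nikolić, M. D. (1990). Asymptotic Behaviour of Karmarkar's Method for Linear Programming. *Math. Programming* **46** 173–190.

[2] Bayer, D. A. and Lagarias, J. C. (1989). The Nonlinear Geometry of Linear Programming, I and II. *Trans. Amer. Math. Soc.* **314** 499–581.

[3] Blair, C. E. (1986). The Iterative Step in the Linear Programming Algorithm of N. Karmarkar. *Algorithmica* **1** 537–539.

[4] Dikin, I. I. and Roos, C. (1997). Convergence of the Dual Variables for the Primal Affine Scaling Method with Unit Steps in the Homogeneous Case. *J. Optim. Theory Appl.* **95** 305–321.

[5] Hall, L. A. and Vanderbei, R. J. (1993). Two-Thirds is Sharp for Affine Scaling. *Oper. Res. Lett.* **13** 197–201.

[6] Karmarkar, N. (1984). A New Polynomial-Time Algorithm for Linear Programming. *Combinatorica* **4** 373–395.

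[7] Mascarenhas, W. F. (1997). The Affine Scaling Algorithm Fails for Stepsize 0.999. *SIAM J. Optim.* **7** 34–46.

[8] Megiddo, N. and Shub, M. (1989). Boundary Behavior of Interior Point Algorithms in Linear Programming. *Math. Oper. Res.* **14** 97–146.

[9] Monteiro, R. D. C. (1991). Convergence and Boundary Behavior of the Projective Scaling Trajectories for Linear Programming. *Math. Oper. Res.* **16** 842–858.

[10] Muramatsu, M. and Tsuchiya, T. (1996). Convergence Analysis of the Projective Scaling Algorithm Based on a Long-Step Homogeneous Affine Scaling Algorithm. *Math. Programming* **72** 291–305.

[11] Shub, M. (1987). On the Asymptotic Behavior of the Projective Rescaling Algorithm for Linear Programming. *J. Complexity* **3** 258–269.

[12] Todd, M. J. and Burrell, B. P. (1986). An Extension of Karmarkar's Algorithm for Linear Programming Using Dual Variables. *Algorithmica* **1** 409–424.

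[13] Tseng, P. and Luo, Z.-Q. (1992). On the Convergence of the Affine-Scaling Algorithm. *Math. Programming* **56** 301–319.

[14] Tsuchiya, T. (1991). Global Convergence of the Affine Scaling Methods for Degenerate Linear Programming Problems. *Math. Programming* **52** 377–404.

[15] Tsuchiya, T. and Monteiro, R. D. C. (1996). Superlinear Convergence of the Affine Scaling Algorithm. *Math. Programming* **75** 77–110.

[16] Tsuchiya, T. and Muramatsu, M. (1995). Global Convergence of a Long-Step Affine Scaling Algorithm for Degenerate Linear Programming Problems. *SIAM J. Optim.* **5** 525–551.
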